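# Graph-Guided Banding Without the Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-guided banding assumes that two variables are uncorrelated when they are more than $B$ hops apart on a known seed graph. We determine what this assumption is worth when the graph is unknown and otherwise arbitrary. Let $V$ be the average number of entries per row of the band. For $n$ Gaussian observations of $p$ variables, with eigenvalues bounded above and below, and for every $B\ge2$ and $2\le V\le p$, the minimax squared Frobenius error per row is of order
$$\min\Big\{1,\ \frac{V+V^{1/B}\log p}{n}\Big\}.$$
The same rate holds for a banded inverse covariance matrix. Thus, once $V\ge(\log p)^{B/(B-1)}$, knowing the graph does not improve the worst-case rate. The proof rests on a count of the graphs whose $B$-th power is sparse.

The optimal estimator adapts to $B$ and $V$ but uses exhaustive search. For covariance matrices with all balls of size at most $V$, and for $n\ge V\log p+V^2\log V$, a greedy method keeps part of the gain in time $p^{V+O(1)}$. We also find, up to constants, the sample size needed to recover the seed graph exactly in a weak-signal Gaussian model, when its degrees are bounded and at least three and its girth exceeds $4B$.

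## 1 Introduction

The difficulty of estimating a sparse covariance matrix depends on how much is known about the location of its nonzeros. Suppose there are about $V$ of them per row. Two situations are well understood:

1. If **the pattern is unrestricted**, the optimal squared Frobenius error per row is of order $V\log(p)/n$ (Bickel and Levina, 2008; Cai and Zhou, 2012).
2. If **the pattern is a band in a known ordering**, it is of order $V/n$ (see Cai, Zhang and Zhou, 2010).

Bien (2016) proposed a family of patterns between these two.

**Definition 1.** A matrix $\Theta$ is *$B$-banded with respect to a graph $G$* on $[p]$ if $\Theta_{jk}=0$ whenever $d_G(j,k)>B$. It is *$(B_1,\dots,B_p)$-banded* if $\Theta_{jk}=0$ whenever $d_G(j,k)>\max\{B_j,B_k\}$. The entries not forced to vanish form the *band*, and $G$ is the *seed graph*.

With $G$ known and a global bandwidth, his estimator has error $O(V\log(\max\{p,n\})/n)$ per row. He closes by asking what can be done when a seed graph exists but is unavailable, and whether the smallest one can be identified. This situation arises in standard models. If $W$ is supported on the edges of an unobserved network and $\varepsilon$ has independent entries, then the moving average $X=(I+W)\varepsilon$ has a 2-banded covariance matrix. Likewise, the autoregression $X=WX+\varepsilon$ has a 2-banded inverse covariance matrix.

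One might expect bandedness with respect to an unknown graph to be no more useful than sparsity. Every pattern is 1-banded with respect to some graph, and every pattern is a band in some metric. For larger $B$, the seed graph may have nearly as many edges as the band has entries, so listing its edges saves nothing.

We show that this expectation fails as soon as $B\ge2$. The minimax error per row, capped at a constant, is of order
$$\frac{V+V^{1/B}\log p}{n}.\tag{1}$$
No assumption is made on the degrees, girth, dimension or growth of the graph. At $B=1$, (1) is the rate for unrestricted sparsity. At $B=2$, the cost of not knowing the pattern drops to $\sqrt V\log(p)/n$. For $B\ge\log V$ it is $\log(p)/n$, the cost of an unknown permutation of the variables.

The reason is combinatorial. A graph with a sparse $B$-th power has a skeleton with $O(V^{1/B})$ edges per vertex. Given the skeleton, the rest of the graph can be described with $O(V)$ bits per vertex, however large $p$ is.

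Section 2 introduces our estimators and establishes (1). Section 3 treats exact recovery of the seed graph, and Section 4 discusses limitations. Proofs are in the appendices.

To our knowledge, no minimax rate was previously available for an unknown seed graph. Wagaman and Levina (2009) give a method for discovering an unknown ordering. A rate that splits into a parameter term and a labeling term appears for block models in Gao, Lu and Zhou (2015). Ding, Wu, Xu and Yang (2021) recover a hidden power of a cycle from independent noisy edge weights. Without noise, recognizing squares of graphs is NP-complete (Motwani and Sudan, 1994), and roots of large girth were studied by Levenshtein (2008) and Adamaszek and Adamaszek (2010).

Our skeleton is the greedy spanner of Althöfer et al. (1993), built in a particular order. The vertex-by-vertex encoding is in the spirit of Kleitman and Winston (1982). The passage from a count of models to a risk bound follows Barron, Birgé and Massart (1999).

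**Notation.** We write $N_b(x)=\{y:d_G(x,y)\le b\}$ and $v_B(G)=p^{-1}\sum_x|N_B(x)|$. The graph $G^B$ joins distinct vertices within distance $B$ in $G$. The matrix $A_F$ agrees with $A$ on the set of entries $F$ and is zero elsewhere. The operator norm is $\|A\|$. Throughout, $p\ge2$, bandwidths lie in $\{1,\dots,p\}$, and $S=n^{-1}\sum_iX_iX_i^T$.

## 2 Estimation with an unknown seed graph

The target $\Theta^*$ is either the covariance matrix $\Sigma^*$ or its inverse. The corresponding loss functions are
$$L(\Theta)=\tfrac12\|S-\Theta\|_F^2\qquad\text{and}\qquad L(\Theta)=\operatorname{tr}(S\Theta)-\log\det\Theta .$$
A *model* $M$ is a graph together with bandwidths $B_1,\dots,B_p$. If its band has $pV$ entries and $B=\min_jB_j$, its *cost* is
$$D(M)=p\,(V+V^{1/B}\log p).$$
Fix $\kappa\ge2$. Let $\mathcal F(M)$ be the set of symmetric matrices supported on the band of $M$ with eigenvalues in $[1/\kappa,\kappa]$. We define
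$$(\hat M,\hat\Theta)\in\arg\min_{M,\ \Theta\in\mathcal F(M)}\Big\{L(\Theta)+\lambda\frac{D(M)}n\Big\}.\tag{2}$$
This estimator is given neither the graph nor the bandwidths nor the size of the band.

### 2.1 Computation

Problem (2) is convex for each $M$, but it ranges over all graphs. For the covariance matrix we also give a local method. It takes as input an integer $V\in[2,p]$ bounding the size of every ball. An *atom* is a pair $(U,F)$ with $U\subseteq[p]$, $|U|\le V$ and $\emptyset\ne F\subseteq U\times U$. Its noise level $\sigma(U,F)$ is defined by
$$\sigma^2(U,F)=\lambda\,(|U|\log p+|F|\log V)/n.$$

**Algorithm 1.**

1. Set $K=\{jk:|S_{jk}|>t\}$, where $t^2=3\lambda\log(p)/n$.
2. Among atoms with $F\cap K=\emptyset$, maximize $q=\|S_F\|_F/\sigma(U,F)$. If such an atom exists and $q\ge2$, add $F$ to $K$ and repeat this step.
3. Return $\tilde\Sigma=(S_K+S_K^T)/2$.

For a given $U$, the best $F$ is found by sorting. The running time is therefore $p^{V+O(1)}$.

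### 2.2 Theory

**Assumption 1** (distribution of data). We observe $X_i=(\Sigma^*)^{1/2}Z_i$ for $i=1,\dots,n$. All entries of the $Z_i$ are independent, with mean zero, variance one and sub-Gaussian norm at most $\psi$. The eigenvalues of $\Sigma^*$ lie in $[1/\kappa,\kappa]$.

In this section $\lambda$ is a sufficiently large constant, and $\lambda,c,C$ depend only on $\kappa$ and $\psi$.

#### 2.2.1 The number of seed graphs

**Theorem 1.** *Let $\mathcal G(B,V)$ be the set of graphs on $[p]$ with $v_B(G)\le V$. For all $B\ge1$ and $V\ge1$,*
$$\log|\mathcal G(B,V)|\le5pV+4pV^{1/B}\log p .$$
*For $B\ge2$ and $2\le V\le p$, this is sharp up to an absolute constant factor.*

*Proof.* See Appendix A for the bound and Appendix C for sharpness.

The theorem counts the graphs themselves, and not only their powers. This is what allows local bandwidths in the next result.

#### 2.2.2 Frobenius norm error

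**Theorem 2.** *Under Assumption 1, for every $n\ge1$ and for either target, the estimator (2) satisfies*
$$\mathbb E\|\hat\Theta-\Theta^*\|_F^2\le C\min_{M,\ \Theta\in\mathcal F(M)}\Big\{\|\Theta-\Theta^*\|_F^2+\frac{D(M)}n\Big\}.$$

*Proof.* See Appendix B.

The target need not be exactly banded, and no relation between $n$ and $p$ is required. The next theorem shows that the cost $D$ cannot be improved.

**Theorem 3.** *Let the data be Gaussian and let $2\le V\le p$. If $B=1$, assume also that $V\le\sqrt p$. Let $\mathcal F(B,V)$ consist of the symmetric matrices with eigenvalues in $[1/\kappa,\kappa]$ that are $B$-banded with respect to some graph in $\mathcal G(B,V)$. For every $n\ge1$ and for either target,*
$$\inf_{\hat\Theta}\sup_{\Theta^*\in\mathcal F(B,V)}\frac1p\,\mathbb E\|\hat\Theta-\Theta^*\|_F^2\asymp\min\Big\{1,\frac{V+V^{1/B}\log p}n\Big\}.$$
*The rate is unchanged if every ball is required to have at most $V$ elements. For $V\ge60$, the lower bound $c\min\{1,V/n\}$ already holds for a single known graph.*

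*Proof.* See Appendix C.

#### 2.2.3 The greedy estimator

**Theorem 4.** *Suppose Assumption 1 holds and $\Sigma^*$ is $B$-banded, with $B\ge2$, with respect to a graph satisfying $\max_x|N_B(x)|\le V$. Let $\alpha=1/2$ for even $B$ and $\alpha=2/3$ for odd $B$. If $n\ge V\log p+V^2\log V$, then with probability at least $1-1/p$,*
$$\frac1p\|\tilde\Sigma-\Sigma^*\|_F^2\le C\log V\cdot\frac{V\log V+V^\alpha\log p}n .$$

*Proof.* See Appendix D.

For $B=2$ this is the minimax rate up to a factor $\log^2V$.

### 2.3 The value of knowing the graph

The second term of (1) is at most the first when $V\ge(\log p)^{B/(B-1)}$. In particular, $V\ge\log^2p$ suffices for every $B\ge2$. In this range, (2) attains the error $V/n$ without the graph. That is a logarithmic factor below the bound of Bien (2016) for a known graph, although his distributional assumptions are weaker than ours.

The gain carries over to support recovery. Suppose $\Theta^*\in\mathcal F(B,V)$ and all its nonzero entries have magnitude at least $\mu$. Thresholding $\hat\Theta$ at $\mu/2$ misclassifies at most $4\|\hat\Theta-\Theta^*\|_F^2/\mu^2$ entries. In the range above, the expected number of errors is therefore $o(pV)$ as soon as $n\mu^2\to\infty$. The usual condition for thresholding $S$ is $n\mu^2\gtrsim\log p$.

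## 3 Recovering the seed graph

Different graphs can have the same power, so exact recovery requires conditions on $G$. Fix $3\le d\le\Delta$ and a known bandwidth $B$. Let $\mathcal R$ be the set of graphs on $[p]$ with all degrees in $[d,\Delta]$ and girth at least $4B+1$. Balls of radius $B$ in these graphs have at most $V_+=3(\Delta-1)^B$ elements. Each such graph is the unique smallest seed graph of its band.

**Proposition 1.** *Let $G\in\mathcal R$. If $H\ne G$ is any graph with $H^b=G^B$ for some $b\ge1$, then $H$ has more edges than $G$.*

*Proof.* See Appendix E.1.

**Assumption 2** (signal strength). The data are i.i.d. $N(0,\Sigma^*)$, where $\Sigma^*$ has unit diagonal, satisfies $\|\Sigma^*\|\le2$, and is $B$-banded with respect to some $G\in\mathcal R$. Every entry in the band has magnitude at least $\mu$, where $0<\mu\le1/(2V_+)$ is known.

Let $\tau_0$ be the mean of $|S_{jk}|$ for two independent standard normal variables. Put $\gamma=c_0\min\{\sqrt n\mu^2,\mu\}$, with $c_0$ a small absolute constant, and define
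$$\hat G\in\arg\max_{H\in\mathcal R}\sum_{jk\in E(H^B)}\big(|S_{jk}|-\tau_0-\gamma/2\big).\tag{3}$$

**Theorem 5.** *Let $\rho=\log(p)/(d-1)^B$ and $n^*=(\rho+\sqrt\rho)/\mu^2$. There are constants $c,C>0$, depending only on $\Delta$, such that the following hold.*

*(a) If $n\ge Cn^*$ and Assumption 2 holds, then $\hat G=G$ with probability at least $1-1/p$.*

*(b) Suppose $p\ge V_+^3$ and $\mathcal R$ contains a $d$-regular graph. If $n\le cn^*$, then every estimator of $G$ errs with probability at least $1/2$ for some $(G,\Sigma^*)$ satisfying Assumption 2.*

*Proof.* See Appendices E.2 and E.3.

When $(d-1)^B\gg\log p$, we have $n^*\mu^2\to0$. The whole seed graph is then recovered from a sample in which an entry of size $\mu$ is far below its own standard error.

## 4 Discussion

In Frobenius norm, a seed graph is useful even if one knows only that it exists, provided the bandwidth is at least two. Theorem 3 gives the size of this gain for all bandwidths $B\ge2$ and all sparsity levels $V\ge2$.

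Three limitations should be noted. First, the estimators (2) and (3) use exhaustive search, and Algorithm 1 runs in polynomial time only for bounded $V$. We do not know the best rate attainable in polynomial time. Second, we claim no gain in operator norm, where a single star with unknown leaves already poses a sparse vector problem. Third, Theorem 5 concerns locally tree-like graphs. Theorems 1–4 cover lattices and graphs with many short cycles, but we have not treated exact recovery for them.

## Appendix A. Proof of the upper bound in Theorem 1

There are at most $p^{2m}$ graphs on $[p]$ with at most $m$ edges. This settles the case $B=1$, where $G$ has at most $pV/2$ edges.

Let $B\ge2$ and $G\in\mathcal G(B,V)$. Put $w(x)=|N_B(x)|$, so that $\sum_xw(x)\le pV$. Order the vertices by increasing $w$, breaking ties by label. Let $G_x$ be the subgraph induced on the vertices before $x$, and let $\Lambda(x)$ be the set of neighbors of $x$ that come before it.

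**The skeleton.** Go through the edges of $G$ in the order of their later endpoints. Keep an edge unless its ends are already joined by a path of at most $2B-1$ kept edges. The kept edges form a graph $H$ of girth at least $2B+1$.

Now delete the vertices of $H$ one at a time, always choosing one of minimum degree. Let $\delta_x$ be the degree of $x$ when it is deleted. At that moment all remaining degrees are at least $\delta_x$. If $\delta_x\ge1$, at least $(\delta_x-1)^B$ nonbacktracking walks of length $B$ therefore start at $x$. By the girth bound their endpoints are distinct, so $\delta_x\le1+w(x)^{1/B}$. By concavity,
$$|E(H)|=\sum_x\delta_x\le p\,(1+V^{1/B})\le2pV^{1/B}.\tag{4}$$

Let $C(x)$ be the set of vertices reachable from $x$ in at most $2B$ steps of $H$, using only $x$ and earlier vertices. It is determined by $H$ and $w$. By construction it contains $x$ and $\Lambda(x)$. Splitting each path into two parts of length at most $B$, and using the ordering, gives
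$$|C(x)|\le w(x)^2.\tag{5}$$

**Few neighbors are unexpected.** If $\Lambda(x)\neq\emptyset$, choose $y(x)\in\Lambda(x)$ to minimize the number of elements of $\Lambda(x)$ at distance more than 2 from it in $G_x$. Call this minimum $a(x)$. If $\Lambda(x)=\emptyset$, put $y(x)=x$ and $a(x)=0$.

At least $|\Lambda(x)|\,a(x)\ge a(x)^2$ ordered pairs in $\Lambda(x)$ are at distance more than 2 in $G_x$. Each such pair is at distance 2 once $x$ is added. It is therefore counted for only one $x$, and it lies in the band because $B\ge2$. Hence
$$\sum_xa(x)^2\le pV.\tag{6}$$

**The encoding.** Given $H$, $w$ and $a$, we rebuild $G$ one vertex at a time. When $G_x$ is known, $\Lambda(x)$ is determined by three choices:

- The vertex $y(x)\in C(x)$. By (5), there are at most $w(x)^2$ options.
- The elements of $\Lambda(x)$ within distance 2 of $y(x)$ in $G_x$. They form a subset of a known set of size at most $w(y(x))\le w(x)$, so there are at most $2^{w(x)}$ options.
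- The other $a(x)$ elements, which lie in $C(x)$. There are at most $w(x)^{2a(x)}$ options.

There are at most $2^{pV}$ sequences $w$ of positive integers with sum at most $pV$. Since $0\le a(x)<w(x)$, there are at most $\prod_xw(x)$ sequences $a$ for each $w$. We have $2a\log w\le a^2+\log^2w$, and $3\log w+w\log2+\log^2w\le3w$ for $w\ge1$. By (6), the logarithm of the number of graphs with a given skeleton is thus at most
$$pV\log2+3pV+pV\le5pV.$$
By (4), there are at most $\exp(4pV^{1/B}\log p)$ skeletons. ∎

## Appendix B. Proof of Theorem 2

**Lemma 1.** *Under Assumption 1, let $F$ be a set of entries and let $u>0$. With probability at least $1-2\cdot5^{|F|}e^{-u}$, every matrix $A$ supported on $F$ satisfies*
$$|\langle S-\Sigma^*,A\rangle|\le C\big(\|A\|_F\sqrt{u/n}+\|A\|\,u/n\big).$$

*Proof.* We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). If $z$ has independent centered entries of sub-Gaussian norm at most $\psi$, then
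$$|z^TQz-\mathbb Ez^TQz|\le C(\|Q\|_F\sqrt u+\|Q\|u)$$
with probability at least $1-2e^{-u}$. Taking $Q=n^{-1}I_n\otimes(\Sigma^*)^{1/2}A(\Sigma^*)^{1/2}$ gives the claim for a fixed $A$.

The right side of the claim is a norm on a space of dimension $|F|$. Its unit ball has a $1/2$-net, in that same norm, of size at most $5^{|F|}$. A union bound over the net gives the claim for all $A$, with $C$ doubled. ∎

Group the models by their bandwidth vector and the size of their band. There are at most $p^p\cdot p^2\le p^{2p}$ groups. Within a group the cost is a constant $D\ge p\log p$, and Theorem 1 shows that the group has at most $e^{5D}$ members. Therefore
$$\sum_Me^{-7D(M)}\le1.\tag{7}$$

Fix $M_0$, $\Theta_0\in\mathcal F(M_0)$ and $s>0$. For each $M$, apply Lemma 1 to the union of the bands of $M$ and $M_0$, with $u_M=9D(M)+9D(M_0)+s$. This union has at most $D(M)+D(M_0)$ entries. By (7), all the resulting bounds hold together with probability at least $1-2e^{-s}$. On that event, since $\|\hat\Theta-\Theta_0\|\le\kappa$,
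$$|\langle S-\Sigma^*,\hat\Theta-\Theta_0\rangle|\le\frac{\|\hat\Theta-\Theta_0\|_F^2}{8\kappa^2}+\frac{C_1u_{\hat M}}n.\tag{8}$$

For either loss function we can write
$$L(\Theta)-L(\Theta^*)=R(\Theta)\pm\langle S-\Sigma^*,\Theta-\Theta^*\rangle,$$
where $R$ is the Bregman divergence of $\frac12\|\cdot\|_F^2$ or of $-\log\det$ from $\Theta^*$. The eigenvalue bounds give
$$\frac{\|\Theta-\Theta^*\|_F^2}{2\kappa^2}\le R(\Theta)\le\frac{\kappa^2\|\Theta-\Theta^*\|_F^2}2.$$
By the definition (2),
$$R(\hat\Theta)+\lambda D(\hat M)/n\le R(\Theta_0)+\lambda D(M_0)/n+|\langle S-\Sigma^*,\hat\Theta-\Theta_0\rangle|.$$
Insert (8), take $\lambda\ge9C_1$, and use $\|\hat\Theta-\Theta_0\|_F^2\le2\|\hat\Theta-\Theta^*\|_F^2+2\|\Theta_0-\Theta^*\|_F^2$. We obtain
$$\|\hat\Theta-\Theta^*\|_F^2\le C\big\{\|\Theta_0-\Theta^*\|_F^2+(D(M_0)+s)/n\big\}.$$
Integrating over $s$ and minimizing over $(M_0,\Theta_0)$ completes the proof. ∎

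## Appendix C. Proof of Theorem 3

The upper bound follows from Theorem 2 and the trivial bound $\|\hat\Theta-\Theta^*\|_F^2\le p\kappa^2$. Both terms of the lower bound come from one construction.

**A packing of graphs.** Take integers $d\ge1$ and $h\ge30$ with $2dh\le p$. Form $\lfloor p/(2dh)\rfloor$ disjoint blocks, each consisting of $d$ left groups and $d$ right groups of $h$ vertices. In each block, put a perfect matching between every left group and every right group. Apart from isolated vertices, the result is a $d$-regular bipartite graph, and it has $m\ge pd/4$ edges.

There are $(h!)^{m/h}\ge(h/e)^m$ such graphs. At most $2^mh^{m/4}$ of them share $3m/4$ or more edges with a given one. Greedy selection thus gives a family of at least
$$(h^{3/4}/2e)^m\ge h^{m/4}\tag{9}$$
graphs, any two of which share fewer than $3m/4$ edges.

**A packing of matrices.** Marcus, Spielman and Srivastava (2015) prove that, for $d\ge2$, the edges of any $d$-regular bipartite graph can be signed so that the signed adjacency matrix has norm at most $2\sqrt{d-1}$. Each graph in our family therefore has a signed adjacency matrix $A$ with $\|A\|\le2\sqrt d$, the case $d=1$ being trivial. Put
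$$\Theta=I+\eta A,\qquad\eta^2=\min\Big\{\frac1{16d},\frac{\log h}{32n}\Big\}.$$
These matrices have eigenvalues in $[1/2,3/2]$, and their pairwise squared Frobenius distances are at least $m\eta^2$.

The Kullback–Leibler divergence of $N(0,\Theta^{\pm1})^{\otimes n}$ from $N(0,I)^{\otimes n}$ is at most $n\|\eta A\|_F^2\le(m/16)\log h$. By (9) and Fano's inequality, every test among the matrices errs with probability at least $1/2$ for one of them. The minimax error per row over the family is therefore at least
$$cm\eta^2/p\ge c'\min\{1,d\log(h)/n\}.\tag{10}$$

**Two choices of parameters.** If $V\ge60$, take $h=30$ and $d=\lfloor V/60\rfloor$. Each block has at most $V$ vertices. All the matrices are banded with respect to the single graph whose components are cliques on the blocks. Then (10) gives $c\min\{1,V/n\}$.

If $p\ge3600$, take $d=\max\{1,\lfloor V^{1/B}\rfloor-1\}$ and $h=\lfloor p/(2d)\rfloor$. Then $V^{1/B}/3\le d\le\sqrt p$, so $h\ge30$ and $\log h\ge c\log p$. Use each bipartite graph as its own seed graph. Its balls have at most 2 elements if $d=1$, and at most $(d+1)^B\le V$ elements otherwise. Then (10) gives $c\min\{1,V^{1/B}\log(p)/n\}$. This bound also covers the term $V/n$ when $V<60$.

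For $p<3600$ the claimed rate is of order $1/n$, and it follows from a two-point argument on one diagonal entry. This proves Theorem 3.

The same two choices in (9) prove the sharpness of Theorem 1 for $p\ge3600$. For smaller $p$ it is enough that $|\mathcal G(B,V)|\ge2$. ∎

## Appendix D. Proof of Theorem 4

**Lemma 2.** *The band is covered by squares $U_i\times U_i$ with $|U_i|\le V$ and $\sum_i|U_i|\le4pV^\alpha$.*

*Proof.* We use random landmarks, a standard device for approximating graph distances. Let $b=\lfloor B/2\rfloor\ge1$ and $s_x=|N_b(x)|$. Make each vertex $y$ a landmark independently with probability $\pi$, and in that case include the set $N_B(y)$. These sets have expected total size at most $\pi pV$.

If $B=2b$, each pair in the band lies in some $N_b(x)$. This set is contained in $N_B(y)$ for any $y\in N_b(x)$, so we include it only if it has no landmark. The expected added size is at most $\sum_xs_xe^{-\pi s_x}\le p/\pi$. Take $\pi=V^{-1/2}$.

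If $B=2b+1$, first include all singletons. Every other pair in the band lies in $N_b(x)\cup N_b(x')$ for some edge $xx'$ with $s_x\ge s_{x'}$. This set is again contained in $N_B(y)$ for any $y\in N_b(x)$, so we include it only if $N_b(x)$ has no landmark. Since $x$ has fewer than $s_x$ neighbors, the expected added size is at most $\sum_x2s_x^2e^{-\pi s_x}\le2p/\pi^2$. Take $\pi=V^{-1/3}$. ∎

Apply Lemma 1 to each atom with $u=8(|U|\log p+|F|\log V)$, which is at most $8n$. There are at most $p^aV^{2f}$ atoms with $|U|=a$ and $|F|=f$, and $5^f\le V^{3f}$. For $\lambda$ large, a union bound shows that with probability at least $1-1/p$,
$$\|(S-\Sigma^*)_F\|_F\le\sigma(U,F)\quad\text{for every atom.}\tag{11}$$
We work on this event.

Partition the band into sets $F_i\subseteq U_i\times U_i$, discarding empty ones, and put $\sigma_i=\sigma(U_i,F_i)$. By Lemma 2,
$$J:=\sum_i\sigma_i^2\le\lambda p\,(4V^\alpha\log p+V\log V)/n.$$
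Let $r_i=\|\Sigma^*_{F_i\setminus K}\|_F^2$, which decreases as $K$ grows.

By (11), every entry of $S-\Sigma^*$ has magnitude at most $t$. The entries kept in Step 1 therefore lie in the band and contribute squared error at most $J$. All other entries of $\Sigma^*$ have magnitude at most $2t$. After Step 1 we thus have $r_i\le4t^2|U_i|^2\le12V\sigma_i^2$. At termination, (11) and the stopping rule give $r_i\le9\sigma_i^2$, so the discarded entries contribute at most $9J$.

It remains to bound the sum of $\sigma^2(U,F)$ over the selected atoms. We use the charging argument for greedy set cover (Chvátal, 1979). Suppose $(U,F)$ is selected with ratio $q\ge2$. By (11), $\|\Sigma^*_F\|_F\ge q\,\sigma(U,F)/2$. By the maximality of $q$, just before this selection $\max\{r_i,\sigma_i^2\}\le(q+1)^2\sigma_i^2\le4q^2\sigma_i^2$ for every $i$. Hence
$$\sigma^2(U,F)\le\frac{4\|\Sigma_F^*\|_F^2}{q^2}\le16\sum_i\sigma_i^2\,\frac{\|\Sigma^*_{F\cap F_i}\|_F^2}{\max\{r_i,\sigma_i^2\}}.$$
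The last numerator is the decrease in $r_i$ at this step. Summing over all steps gives at most
$$16\sum_i\sigma_i^2\int_0^{12V\sigma_i^2}\frac{dr}{\max\{r,\sigma_i^2\}}=16J\,\big(1+\log(12V)\big).$$
Thus $\|S_K-\Sigma^*\|_F^2\le CJ\log V$, and symmetrizing does not increase the error. ∎

## Appendix E. Proofs for Section 3

### E.1 Separation of bands

In a graph in $\mathcal R$, any two vertices are joined by at most one path of length at most $2B$. Every ball $N_B(x)$ induces a tree.

**Lemma 3.** *Let $G\in\mathcal R$ and $u\ne v$.*

*(i) If $uv$ is not an edge, then $N_B(u)\cap N_B(v)\subseteq N_B(w)$ for some neighbor $w$ of $u$.*

*(ii) If $uv$ is an edge and $w\notin\{u,v\}$, then $|(N_B(u)\cap N_B(v))\setminus N_B(w)|\ge(d-1)^{B-1}$.*

*Proof.* For (i), we may assume the intersection is nonempty. The unique path of length at most $2B$ from $u$ to $v$ lies in every tree $N_B(x)$ that contains $u$ and $v$. Take $w$ to be the vertex after $u$ on this path.

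For (ii), let $Y_u$ be the set of endpoints of the paths of length $B-1$ that start at $u$ and avoid $v$. Define $Y_v$ likewise. Both sets lie in $N_B(u)\cap N_B(v)$ and have at least $(d-1)^{B-1}$ elements.

Suppose $N_B(w)$ contains some $x\in Y_u$ and some $y\in Y_v$. Then this tree contains the path of length $2B-1$ from $x$ to $y$, whose middle edge is $uv$. In a tree, only $u$ and $v$ are within distance $B$ of both ends of that path, which is a contradiction. So $N_B(w)$ misses $Y_u$ or $Y_v$ entirely. ∎

*Proof of Proposition 1.* Define a linear map $\phi:\mathbb F_2^{E(H)}\to\mathbb F_2^{E(G)}$ by sending each edge of $H$ to the shortest path in $G$ between its ends.

Let $uv\in E(G)$ and $x\in N_B(u)\cap N_B(v)$. The set $N_B(x)$ is also a ball of $H$, so it contains an $H$-path $P_x$ from $u$ to $v$. Each edge of $P_x$ is mapped into the tree that $G$ induces on $N_B(x)$, and hence $\phi(P_x)=uv$. Thus $\phi$ is onto, and $|E(H)|\ge|E(G)|$.

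If equality holds, then $\phi$ is injective, so $P_x$ does not depend on $x$. An interior vertex $w$ of this path would satisfy $N_B(u)\cap N_B(v)\subseteq N_B(w)$, contrary to Lemma 3(ii). Therefore every edge of $G$ is an edge of $H$, and $H=G$. ∎

**Lemma 4.** *For $G,H\in\mathcal R$, let $k=|E(G)\triangle E(H)|$ and $f=|E(G^B)\triangle E(H^B)|$. Then $f\ge k(d-1)^B/(8\Delta^3)$.*

*Proof.* Let $r_x$ be the size of the symmetric difference of the radius-$B$ balls around $x$ in $G$ and in $H$. Then $\sum_xr_x=2f$. Suppose $uv$ is an edge of exactly one of the two graphs. Choose $w$ by Lemma 3(i) in the graph that lacks it, and apply Lemma 3(ii) in the other. This gives $r_u+r_v+r_w\ge(d-1)^{B-1}$. Each vertex appears in at most $2\Delta+2\Delta^2\le4\Delta^2$ of these $k$ inequalities. Summing them proves the lemma. ∎

### E.2 Proof of Theorem 5(a)

Write $\theta=n\mu^2$. The hypotheses imply $\min\{\theta,\theta^2\}\ge C\rho$ and $n\ge CV_+\log p$.

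**The mean.** Consider two variables with correlation $r$, and let $R$ be the length of the first data column. Then $S_{jk}$ has the law of $(R/n)(rR+\sqrt{1-r^2}\,\xi)$, where $\xi$ is standard normal and independent of $R$. We have
$$\mathbb E|a+\xi|-\mathbb E|\xi|\ge c\min\{a^2,|a|\},\qquad \mathbb P(R\ge\sqrt n/2)\ge\tfrac12,\qquad\mathbb ER\le\sqrt n.$$
It follows that
$$\mathbb E|S_{jk}|-\tau_0\ge c\min\{\sqrt nr^2,|r|\}-r^2/\sqrt n.$$
For $C$ large and $c_0$ small, this is at least $\gamma$ whenever $|r|\ge\mu$.

Fix $H\ne G$ in $\mathcal R$, with $k$ and $f$ as in Lemma 4. Let $T$ be the objective in (3) at $G$ minus the objective at $H$, viewed as a function of the $n\times p$ data matrix $X$. The bound above gives $\mathbb ET\ge f\gamma/2$.

**Concentration.** Let $\mathcal E$ be the set of $X$ such that $\|Xa\|_2\le4\sqrt n\|a\|_2$ for all $2V_+$-sparse vectors $a$. An $n\times s$ standard Gaussian matrix has norm above $\sqrt n+\sqrt s+z$ with probability at most $e^{-z^2/2}$. Therefore
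$$\mathbb P(\mathcal E^c)\le p^{2V_+}e^{-n/8}\le e^{-n/16}.$$

Let $X,X'\in\mathcal E$ have sample covariance matrices $S,S'$. Let $A$ be the symmetric matrix of signs of $S-S'$ on the $f$ pairs where the two bands differ, with zeros elsewhere. Its columns are $2V_+$-sparse, so
$$|T(X)-T(X')|\le\frac1{2n}\langle X-X',(X+X')A\rangle\le6\sqrt{f/n}\,\|X-X'\|_F.$$
Extend $T$ from $\mathcal E$ to a function $\tilde T$ on all matrices with the same Lipschitz constant. Comparing both functions with their common value at $X=0$ shows that $\tilde T-T$ has $L^2$ norm at most $8f\sqrt p$. Since it vanishes on $\mathcal E$,
$$|\mathbb E\tilde T-\mathbb ET|\le8f\sqrt p\,e^{-n/32}\le f\gamma/4.$$
The last step uses $n\ge C\log p$ and $\gamma\ge c_0/\sqrt{np}$, which follows from $\rho\ge1/p$.

Gaussian concentration and Lemma 4 now give
$$\mathbb P(T\le0,\ X\in\mathcal E)\le e^{-cnf\gamma^2}\le e^{-c'f\min\{\theta,\theta^2\}}\le p^{-4k}.$$
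At most $p^{2k}$ graphs differ from $G$ in $k$ edges. The probability of error is therefore at most $e^{-n/16}+\sum_{k\ge1}p^{-2k}\le1/p$. ∎

### E.3 Proof of Theorem 5(b)

Fix a $d$-regular $G_0\in\mathcal R$, and let $V\le3(d-1)^B$ be the size of its balls. Greedily choose a set $W$ of $m\ge p/V^2\ge p^{1/3}$ vertices at pairwise distances greater than $2B$. Permuting the labels in $W$ gives $m!$ distinct graphs $G_\pi\in\mathcal R$.

For each $\pi$, set the off-diagonal band entries that avoid $W$ equal to $\mu$. Set those that meet $W$ equal to $\mu\epsilon_{jk}$, with independent uniform signs $\epsilon_{jk}=\epsilon_{kj}$. Since $\mu V\le1/2$, Assumption 2 holds for every choice of signs. Let $P_\pi$ be the law of the sample averaged over the signs. Let $Q$ be the law obtained by setting the off-diagonal entries that meet $W$ to zero. It does not depend on $\pi$.

Let $\Gamma$ be the inverse covariance matrix of the variables outside $W$, so that $\|\Gamma\|\le2$. Let $U$ and $U'$ be the $W\times W^c$ covariance blocks for two independent draws $\epsilon,\epsilon'$ of the signs, and put $Z=U\Gamma U'^T$. Gaussian integration and Jensen's inequality give
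$$\mathrm{KL}(P_\pi\|Q)\le\log\mathbb E_Q\Big(\frac{dP_\pi}{dQ}\Big)^2=\log\mathbb E_{\epsilon,\epsilon'}\det(I-Z)^{-n}.$$
The rows of $U$ have disjoint supports, as do those of $U'$. Hence $\|Z\|\le2\mu^2V\le1/2$, and
$$-n\log\det(I-Z)\le n\operatorname{tr}Z+n\|Z\|_F^2\le\theta\sum_{j\in W}\epsilon_j^T\Gamma_j\epsilon_j'+m\theta.$$
Here $\epsilon_j$ is the vector of signs in row $j$, and $\Gamma_j$ is the corresponding principal submatrix of $\Gamma$.

The summands are independent. Each is bounded by $2V$ and, given $\epsilon'$, is sub-Gaussian with variance proxy $4V$. If $\theta\le c(\rho+\sqrt\rho)$ with $c\le1/2$, we conclude that
$$\mathrm{KL}(P_\pi\|Q)\le m\big(\theta+2V\min\{\theta,\theta^2\}\big)\le14c\,m\log p.$$
On the other hand, $m\ge6$ and $\log m!\ge(m/2)\log m\ge(m/6)\log p$. For $c$ small, Fano's inequality shows that every estimator of $\pi$ errs with average probability at least $1/2$. The same is then true for some fixed $\pi$ and some fixed choice of signs. ∎
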